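# A Short Analysis of Online Task Assignment with Unknown Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Dual Task Assigner (DTA) of Ho and Vaughan, which assigns budgeted tasks to randomly ordered workers of unknown skill. Their main theorem states that, with high probability, DTA earns a $(1-\gamma)(1-2\epsilon)$ fraction of the offline optimum, where $\gamma$ is the sampling ratio and $\epsilon$ is an explicit estimation error. We give a short analysis that uses only Hoeffding's inequality, linear programming duality, and symmetry. When the budgets are balanced, it yields the stated ratio with the stated constants and removes two hypotheses. For arbitrary budgets, the theorem as printed is false. The same analysis proves it for all budgets once the loss is multiplied by a measure of budget imbalance, and a two-worker example shows that this factor is necessary.

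## Introduction

A requester in a crowdsourcing market rarely knows who is good at what. He has to find out by handing out work, and every trial uses up part of a limited supply of tasks. Ho and Vaughan (2012) formalized this as the *online task assignment problem*. Their algorithm, DTA, spends a $\gamma$ fraction of the rounds estimating skills, computes a price for each task, and then gives each worker the available task with the largest estimated skill minus price.

The original analysis has four parts: a bound on the multiplicative error of each estimate, a bound on the average error of an arbitrary assignment, a lemma that transfers competitive ratios from true to estimated skills, and the theorem of Devanur and Hayes (2009) for known skills. The last part contains the main difficulty. The prices depend on the sample, so concentration for a fixed price vector says nothing about them. The usual remedy is to prove concentration for all price vectors at once.

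We avoid this step. Suppose that $p$ later arrivals of one worker all prefer task $i$ at the learned prices. Add them to the sample and raise the capacity of task $i$ by $p$. The prices remain optimal, so the enlarged linear program gives all $p$ newcomers to task $i$. But this program cannot tell the newcomers from the same worker's earlier arrivals. It is unlikely to select all of them unless it selects many of the earlier ones too. One application of Markov's inequality then bounds future demand by the allocation in the sample.

The original statement also needs a correction. With $n$ tasks and $m$ arrivals, DTA spends about $\gamma m/n$ units of every task on exploration, however small the budget of that task is. We show that this can violate the printed guarantee. We prove that guarantee when every budget is at least $m/n$, which includes the equal budgets of the original experiments, and we prove a corrected guarantee for all other budgets.

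## Related Work

Analyses of prices learned from one sample have generally controlled the whole family of possible prices. Devanur and Hayes (2009) use a covering argument, and Feldman et al. (2010) extend their approach to packing problems. Agrawal, Wang, and Ye (2014) combine a Bernstein inequality with a union bound over the cells of a hyperplane arrangement. Later refinements use better covers (Molinaro and Ravi 2014), compression and VC dimension (Hsu et al. 2016), or pseudo-dimension (Teng and Wang 2026). Our proof needs no measure of the complexity of this family, and it handles estimated skills directly.

Other algorithms avoid fixed prices by re-solving the primal (Kesselheim et al. 2014) or by simulating a random-order algorithm on samples (Faw, Singla, and Wang 2026). These do not learn utilities from noisy outcomes. Ho, Jabbari, and Vaughan (2013) apply primal-dual methods to the different problem of crowdsourced classification. We know of no other proof of the guarantee for DTA itself.

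The idea of pooling fresh points with a sample and appealing to symmetry is not ours. It underlies the sampling lemma of Gärtner and Welzl (2001) and the moment arguments of scenario optimization (Campi and Garatti 2008). Falsone et al. (2021) use scenario theory to study whether a new agent changes an optimal allocation. Our Lemma 2 adapts the idea by enlarging a capacity along with the sample, and by applying symmetry in two stages so that the estimates may depend on the sample.

## The Online Task Assignment Problem

There are $n$ tasks with positive integer budgets $b_i$, and $k$ workers. Worker $j$ arrives $m_j\ge1$ times, and the $m=\sum_j m_j$ arrivals come in uniformly random order. We write $j(t)$ for the worker at time $t$. Giving task $i$ to worker $j$ produces an independent observed benefit in $[0,1]$ with unknown mean $u_{i,j}$.

The utility of an assignment is the sum of these means over its arrivals. Let $V_{DTA}$ be the utility of DTA, and let $V_{opt}$ be the largest utility of an assignment that respects the budgets.

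DTA gives every arrival a task with remaining budget, so it is defined only when $\sum_i b_i\ge m$. We assume this throughout; the usual case is equality. We may then take the offline optimum to assign every arrival. The *imbalance* of the budgets is
$$\rho=\max\Big\{1,\ \frac{m}{n\min_i b_i}\Big\}.$$

## The Primal-Dual Formulation and Algorithm

### The Dual Task Assigner

Fix $\gamma\in(0,1/2]$ such that $s=\gamma m$ is an integer, and let $S=\{1,\dots,s\}$. Following Devanur and Hayes, Ho and Vaughan (2012, footnote 2) break ties by adding small random noise. We write this noise as $\xi_{i,t}$. It is i.i.d., with any density on $[0,1/m]$, and independent of the arrival order and the exploration benefits.

**Algorithm 1: DTA($\gamma$)**

1. For $t\le s$, give worker $j(t)$ the available task that she has performed least often, breaking ties by a fixed rule.
2. Let $\hat u_{i,j}$ be the average benefit observed for the pair $(i,j)$, or $0$ if there is none. Write $v_{i,t}=\hat u_{i,j(t)}+\xi_{i,t}$.
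3. Choose prices $\hat x\ge0$ that minimize $\sum_i\gamma b_ix_i+\sum_{t\in S}\max_i(v_{i,t}-x_i)$.
4. For $t>s$, assign the available task that maximizes $v_{i,t}-\hat x_i$.

The *first choice* of an arrival $t>s$ is the task that maximizes $v_{i,t}-\hat x_i$, whether or not it is available. It is almost surely unique.

### The Sample Program

For a set $R$ of times and capacities $\beta_i\ge0$ with $\sum_i\beta_i\ge|R|$, let $LP(R,\beta)$ be the program
$$\max\ \sum_{t\in R}\sum_i v_{i,t}y_{i,t}\qquad\text{s.t.}\qquad \sum_i y_{i,t}=1\ \ \forall t,\qquad \sum_{t\in R}y_{i,t}\le\beta_i\ \ \forall i,\qquad y\ge0 .$$
Its optimum is almost surely unique, since the noise gives distinct vertices distinct values. By complementary slackness, a feasible $y$ and prices $x\ge0$ are primal and dual optimal if and only if
$$y_{i,t}>0\ \Rightarrow\ i\in\arg\max_l\,(v_{l,t}-x_l),\qquad\quad x_i>0\ \Rightarrow\ \sum_{t\in R}y_{i,t}=\beta_i. \tag{1}$$

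Step 3 solves the dual of $LP(S,\gamma b)$. Let $\hat y$ be the primal optimum, and define the *sample allocation*
$$A_{i,j}=\sum_{t\in S:\,j(t)=j}\hat y_{i,t}.$$
If $s_j$ is the number of arrivals of worker $j$ in $S$, then $\sum_iA_{i,j}=s_j$ and $\sum_jA_{i,j}\le\gamma b_i$.

### The Original Guarantee

For $\delta\in(0,1)$, set
$$L=\ln\frac{4nk}{\delta},\qquad \sigma=\sqrt{\frac{nkL}{s}},\qquad u_{avg}=\frac1s\sum_js_j\min_iu_{i,j},\qquad \epsilon=\frac{\sqrt3\,\sigma}{u_{avg}} .$$
Theorem 2 of Ho and Vaughan (2012) makes two assumptions:
$$\frac{V_{opt}}{u_{max}}\ge\Omega\Big(\frac{n^2\log(\lambda/\gamma)}{\gamma^3}\Big),\qquad d:=\frac{\min_js_j}{\sqrt{s\ln(k/\delta)}}>1. \tag{2}$$
Here $u_{max}$ is the largest skill, and $\lambda$ is the largest ratio between two nonzero skills of one worker. The theorem asserts that, with probability $1-\delta$,
$$V_{DTA}\ge(1-\gamma)(1-2\epsilon')\,V_{opt}\quad\text{for some }\epsilon'\le\frac{d+1}{d-1}\,\epsilon. \tag{3}$$
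When $u_{avg}=0$, both this bound and ours are read as vacuous.

## Competitive Analysis

We first show that the sample allocation is nearly optimal for the true skills. We then show that later first choices follow the sample allocation. Together these facts give the theorem. Complete proofs are in the appendix.

Worker $j$ contributes at least $\mu_j=\min_iu_{i,j}$ wherever she is sent, so only the surplus $w_{i,j}=u_{i,j}-\mu_j\in[0,1]$ is at stake. Define
$$B=\sum_jm_j\mu_j,\qquad W=V_{opt}-B,\qquad \Delta=\sum_j(\gamma m_j-s_j)^+=\sum_j(s_j-\gamma m_j)^+.$$
Thus $B$ is the guaranteed utility, $W$ is the optimal surplus, and $\Delta$ measures how unrepresentative the sample is. We write $\langle A,w\rangle=\sum_{i,j}A_{i,j}w_{i,j}$.

**Lemma 1.** *Suppose that $n\ge2$ and $b_i>s/n+k$ for all $i$. Then exploration uses each task at most $s/n+k$ times, and with probability at least $1-\delta/2$,*
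$$\Delta\le\frac{\sigma s}{\sqrt8}\qquad\text{and}\qquad\langle A,w\rangle\ge\gamma W-\Delta-\sigma s-2nk .$$

The next lemma takes the place of the theorem of Devanur and Hayes. Let $c=(1-\gamma)/\gamma\ge1$ be the ratio of the lengths of the two phases.

**Lemma 2.** *Fix integers $p\ge1$ and $0\le T\le m-s$, and a number $0<\kappa\le c$. Let $N_{i,j}$ count the times $t\in\{s+1,\dots,s+T\}$ at which worker $j$ arrives and has first choice $i$. Then for every $i$ and $j$,*
$$\Pr\big(N_{i,j}>\kappa A_{i,j}+cp\big)\le\Big(\frac{T}{\kappa s}\Big)^p .$$

We apply this with $T$ slightly smaller than $\kappa s$. Summing the bounds on $N_{i,j}$ over workers shows that all $T$ arrivals receive their first choice. Since the $N_{i,j}$ add up to exactly $T$, the same upper bounds also force $N$ to be close to $\kappa A$, which controls the utility.

**Theorem 1.** *For any $\gamma\le1/2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
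$$V_{DTA}\ge\Big(1-\rho\big[1-(1-\gamma)(1-2\epsilon)\big]\Big)V_{opt}.$$
*In particular, if $b_i\ge m/n$ for all $i$, then with the same probability*
$$V_{DTA}\ge(1-\gamma)(1-2\epsilon)V_{opt}.$$

The second statement is (3) without the factor $(d+1)/(d-1)$ and without either assumption in (2). In particular, some workers may be absent from the sample altogether.

One might ask whether $\rho$ is an artifact of the proof. It is not.

**Proposition 1.** *Fix $n\ge2$, $\delta,\eta\in(0,1)$, and rational numbers $\gamma\in(0,1/2]$ and $\rho\in(1,1/\gamma)$. There are instances with imbalance $\rho$ and $m=\sum_ib_i\to\infty$ on which $\epsilon\to0$ and, with probability tending to one, (2) holds, $d>2$, and*
$$\frac{V_{DTA}}{V_{opt}}\le1-\gamma\Big(\rho-\frac1n\Big)\frac{1-\eta}{1-\eta+\eta n\rho}+o(1).$$

For example, take $n=2$, $\gamma=0.1$, $\rho=5$, and $\eta=0.01$. The ratio is eventually below $0.6$, while (3) promises a ratio approaching $0.9$. More generally, taking $n$ large and then $\eta$ small brings the loss arbitrarily close to $\rho\gamma$. So throughout this range (3) fails, and the factor $\rho$ in Theorem 1 cannot be replaced by a smaller function of $\rho$.

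The gap in the original proof is the step in which the known-skills algorithm copies the exploration assignments of DTA while keeping its own guarantee. Those assignments can consume far more than a $\gamma$ fraction of a small budget.

## Conclusion

The prices learned by DTA can be analyzed through the symmetry of the linear program that produces them, with no uniform convergence over prices. This gives a self-contained proof of the original guarantee for balanced budgets under fewer assumptions. It also identifies the cost of exploring uniformly when the budgets are unequal.

## Appendix

We use the following inequality of Hoeffding (1963). If $X_r\in[0,1]$ are independent and $a_r$ are real numbers, then $\sum_ra_rX_r$ exceeds its mean by $z>0$ or more with probability at most $\exp(-2z^2/\sum_ra_r^2)$. When the $a_r$ are all equal, the same bound holds for draws without replacement.

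### Proof of Lemma 1

As long as all tasks are available, each worker cycles through them, so no task is used more than $\sum_j\lceil s_j/n\rceil\le s/n+k$ times. Hence no task runs out during exploration, and each pair $(i,j)$ is observed at least $q_j=\lfloor s_j/n\rfloor$ times.

**Bounding $\Delta$.** If $k=1$, then $\Delta=0$. Otherwise $e^{-L}\le\delta/16$. The quantity $\Delta$ is the maximum of $\sum_{j\in G}(s_j-\gamma m_j)$ over the $2^k$ sets $G$ of workers, and each of these is a centered sum of $s$ draws without replacement. Therefore
$$\Pr\big(\Delta>\sigma s/\sqrt8\big)\le2^ke^{-nkL/4}\le\big(2e^{-L/2}\big)^k\le(\delta/4)^{k/2}\le\delta/4 .$$

**Bounding $\langle A,w\rangle$.** Condition on the arrival order. Scale worker $j$'s part of a fixed offline optimum by $\min\{\gamma,s_j/m_j\}$. The result respects the capacities $\gamma b_i$ and has surplus at least $\gamma W-\Delta$. Since $\sum_i\gamma b_i\ge s$, we can extend it within these capacities to a fractional allocation $Y$ that gives worker $j$ exactly $s_j$ units. Write $Y_{i,j}=s_j\pi_{i,j}$, where each $\pi_{\cdot,j}$ is a probability vector.

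The point $y_{i,t}=\pi_{i,j(t)}$ is feasible for $LP(S,\gamma b)$, and the noise adds between $0$ and $1$ to any objective value. The optimality of $\hat y$ thus gives $\langle Y-A,\hat u\rangle\le1$. Put
$$h=\hat u-u,\qquad D_j(i)=h_{i,j}-\sum_l\pi_{l,j}h_{l,j}\le2 .$$
Both $Y$ and $A$ give worker $j$ a total of $s_j$, and $0\le s_j-nq_j\le n-1$. It follows that
$$\langle Y-A,w\rangle=\langle Y-A,u\rangle\le1+\langle A-Y,h\rangle\le1+\sum_js_j\max_iD_j(i)\le2nk+\max_f\sum_jnq_jD_j(f(j)),$$
where $f$ ranges over the $n^k$ maps from workers to tasks.

For fixed $f$, the last sum is a centered linear combination of the independent observed benefits. Its squared coefficients add up to at most
$$\sum_{j:\,q_j>0}\frac{(nq_j)^2}{q_j}\sum_i\big(\mathbf 1\{i=f(j)\}-\pi_{i,j}\big)^2\le2n^2\sum_jq_j\le2ns .$$
So the maximum over $f$ exceeds $\sigma s$ with probability at most $n^ke^{-\sigma^2s/n}=(ne^{-L})^k\le\delta/4$. Since $\langle Y,w\rangle\ge\gamma W-\Delta$, the lemma follows. ∎

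### Proof of Lemma 2

Fix $i$, $j$, and a set $P\subseteq\{s+1,\dots,s+T\}$ of size $p$. (If $T<p$, the lemma is trivial.) For a set $K$ of times, let $\phi(K)=1/\binom{|K|}{p}$ if $P\subseteq K$, and let $\phi(K)=0$ otherwise. If $K$ is a random subset of a fixed set $R$, and its law is invariant under permutations of $R$, then
$$\mathbb E\,\phi(K)\le\phi(R). \tag{4}$$
Indeed, both sides vanish if $P\not\subseteq R$. Otherwise, given $|K|$, the probability that $P\subseteq K$ is $\binom{|K|}{p}/\binom{|R|}{p}$.

**Enlarging the sample.** Let $R=S\cup P$, and let $\beta$ be $\gamma b$ with $p$ added to coordinate $i$. Let $y$ be the optimum of $LP(R,\beta)$, and define
$$J=\{t\in R:j(t)=j\},\qquad K=\{t\in J:y_{i,t}=1\}.$$

Condition on the arrival order and the exploration benefits, which fixes $J$ and $\hat u$. The vectors $v_{\cdot,t}$ are then independent, and those with $t\in J$ are identically distributed. The program treats all times alike and has a unique optimum, so the conditional law of $K$ is invariant under permutations of $J$.

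Without the conditioning, the law of $J$ is invariant under permutations of $R$, because the order is uniformly random. Two applications of (4) give
$$\mathbb E\,\phi(K)\le\mathbb E\,\phi(J)\le1\Big/\binom{s+p}{p}. \tag{5}$$

Let $E_P$ be the event that every arrival in $P$ is worker $j$ and has first choice $i$. On $E_P$, extend $\hat y$ by assigning all of $P$ to task $i$. The extension is feasible for $LP(R,\beta)$. It satisfies (1) with the old prices $\hat x$, since the newcomers receive their first choice and the load and capacity of task $i$ both rise by $p$. By uniqueness, the extension equals $y$.

On $E_P$ we therefore have $P\subseteq K$ and $|K|=a+p$, where
$$a=\big|\{t\in S:j(t)=j,\ \hat y_{i,t}=1\}\big|\le A_{i,j}.$$
In other words, $\mathbf 1_{E_P}/\binom{a+p}{p}\le\phi(K)$.

**Bounding $N_{i,j}$.** Exactly $\binom{N_{i,j}}{p}$ of the events $E_P$ occur, and $a$ does not depend on $P$. Summing over $P$ and using (5),
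$$\mathbb E\left[\binom{N_{i,j}}{p}\Big/\binom{a+p}{p}\right]\le\binom Tp\Big/\binom{s+p}{p}\le\Big(\frac Ts\Big)^p .$$
Suppose that $N_{i,j}>\kappa A_{i,j}+cp$. Since $c\ge\max\{1,\kappa\}$, for each $l=1,\dots,p$ we have
$$N_{i,j}-p+l>\kappa a+(c-1)p+l\ge\kappa a+cl\ge\kappa(a+l).$$
The ratio inside the expectation is then $\prod_{l=1}^p\frac{N_{i,j}-p+l}{a+l}>\kappa^p$. Markov's inequality finishes the proof. ∎

### Proof of Theorem 1

If $n=1$, DTA is optimal. So let $n\ge2$, which gives $L>2$. Put
$$g=\rho\big(\gamma+(1-\gamma)2\epsilon\big),\qquad \alpha=\sigma+\sigma^2,\qquad \kappa=\frac{1-\rho\big(\gamma+(1-\gamma)\alpha\big)}{\gamma}\le c .$$
We must show that $V_{DTA}\ge(1-g)V_{opt}$, which is trivial when $g\ge1$. When $g<1$, we have $2\epsilon<1$ and hence $2\sqrt3\sigma\le2\epsilon\le g$. Then $\alpha\le2\sigma\le2\epsilon$, and
$$\gamma\kappa\ge1-g>0,\qquad g\ge2\sigma,\qquad g\,u_{avg}\ge2\sqrt3\,\sigma. \tag{6}$$
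Since $\kappa$ is not random, we may assume that $\kappa>0$.

Set $p=\lceil L/\sigma\rceil$ and $T=\lfloor\kappa se^{-\sigma}\rfloor\le m-s$. Then $nk(p+1)\le\sigma s+2nk\le\alpha s$. Using $c\ge1$ and $m/n\le\rho b_i$, we obtain
$$\Big(\frac sn+k\Big)+\big(\kappa\gamma b_i+ckp\big)\le\frac mn\big(\gamma+(1-\gamma)\alpha\big)+\kappa\gamma b_i\le b_i. \tag{7}$$
In particular, Lemma 1 applies. The probability in Lemma 2 is at most $e^{-\sigma p}\le\delta/(4nk)$ for each pair. So with probability at least $1-\delta$,
$$\Delta\le\sigma s/\sqrt8,\qquad\langle A,w\rangle\ge\gamma W-\Delta-\alpha s,\qquad N_{i,j}\le\kappa A_{i,j}+cp\quad\forall(i,j). \tag{8}$$
Fix an outcome on which (8) holds and $g<1$.

**Bounding the utility.** The first term in (7) bounds the use of task $i$ during exploration, and the second bounds $\sum_jN_{i,j}$. Hence the $T$ arrivals after exploration all receive their first choice, and $V_{DTA}\ge B+\langle N,w\rangle$.

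The numbers $\kappa A_{i,j}+cp-N_{i,j}$ are nonnegative, and their sum is
$$\kappa s-T+cnkp\le\kappa s\sigma+cnk(p+1)\le(\sigma+\alpha)m .$$
Since $0\le w_{i,j}\le1$, it follows that $\langle N,w\rangle\ge\kappa\langle A,w\rangle-(\sigma+\alpha)m$. Because $\langle A,w\rangle\ge0$, we can apply (6) and then (8) to get
$$V_{DTA}\ge B+(1-g)\big(W-\Delta/\gamma-\alpha m\big)-(\sigma+\alpha)m .$$

**Comparing with the optimum.** We have $\gamma B-s\,u_{avg}=\sum_j(\gamma m_j-s_j)\mu_j\ge-\Delta$, so $B\ge m\,u_{avg}-\Delta/\gamma$. Also, (6) gives $(2-g)\alpha\le2\sigma(1-\sigma^2)\le2\sigma$. Since $V_{opt}=B+W$,
$$\frac{V_{DTA}-(1-g)V_{opt}}{m}\ \ge\ g\,u_{avg}-\frac\Delta s-\sigma-(2-g)\alpha\ \ge\ \Big(2\sqrt3-\frac1{\sqrt8}-3\Big)\sigma\ >\ 0 .\qquad∎$$

### Proof of Proposition 1

Let $b_1=m/(n\rho)$, and divide $m-b_1$ equally among the other tasks. We take $m\to\infty$ along values for which $s$ and the budgets are integers. There are two workers. Worker 1 arrives $b_1$ times and worker 2 arrives $m-b_1$ times. Let $u_{1,1}=1$, and let every other skill be $\eta$.

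Then $V_{opt}=\eta m+(1-\eta)b_1$, $u_{max}=1$, $\lambda=1/\eta$, and $u_{avg}=\eta$, so $\epsilon\to0$. By Hoeffding's inequality, $s_j=\gamma m_j+o(m)$ for both workers with probability tending to one. On this event $d\to\infty$, and (2) holds for large $m$.

Since $\rho\gamma<1$, every budget eventually exceeds $s/n+2$, so no task runs out during exploration. Worker 2 therefore uses at least $\lfloor s_2/n\rfloor$ units of task 1, and these units are lost to worker 1. Hence
$$V_{opt}-V_{DTA}\ge(1-\eta)\lfloor s_2/n\rfloor=(1-\eta)\,\gamma\Big(\rho-\frac1n\Big)b_1+o(m).$$
Dividing by $V_{opt}=(1-\eta+\eta n\rho)\,b_1$ gives the claim. ∎
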